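# Non-Monotone Submodular Cover and Maximization at Ratio 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objectives that reward diversity or information, such as graph cuts and mutual information, are submodular but not monotone. Without constraints they can be maximized to within a factor $1/2$, and no better. Under a constraint, published algorithms reach $1/2-\varepsilon$ only by violating the constraint by a factor that diverges as $\varepsilon\to0$. We remove this dependence on $\varepsilon$. For symmetric objectives no violation is needed: we give a tight $(1/2-\varepsilon)$-approximation over every solvable convex set, and hence under matroid, matroid base and fairness constraints. For general objectives we show that a violation factor of $5/3$ suffices and that $3/2$ is necessary. For matroids, the required number of independent sets is therefore exactly two. Finally, we convert these results into bicriteria algorithms for submodular cover, with ratio $(1,\frac12-\varepsilon)$ and exact fairness for symmetric objectives and, up to rounding, $(\frac53,\frac12-\varepsilon)$ in general.

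## 1 Introduction

Many selection tasks in machine learning penalize redundancy. A summary can get worse when a near-duplicate is added. The mutual information between chosen and unchosen sensors falls to zero once every sensor is chosen.

Such an objective is modeled by a function $f:2^U\to\mathbb R_{\ge0}$ that is *submodular*, meaning $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$, but not necessarily monotone. Mutual information and the cut functions of graphs and hypergraphs are also *symmetric*: $f(S)=f(U\setminus S)$. The best ratio for unconstrained maximization is $1/2$, even for symmetric $f$ [FMV11, BFNS15]. For general $f$, a single cardinality constraint pushes it below $0.471$ [FK26, AL26].

For monotone objectives, Chen, Xing, Zhou and Crawford [CXZC24] showed how to recover the value lost to a fairness constraint. They multiply all quotas by an integer $\beta$. The resulting *$\beta$-extension* has room to charge $\beta$ copies of the optimum against the solution, and a conversion step turns the maximization algorithm into one for the cover problem. In the monotone setting, $\beta$ must grow like $\ln(1/\varepsilon)$ to reach the ratio $1-\varepsilon$. We study the same trade-off for non-monotone objectives, where the target is $1/2-\varepsilon$.

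**The extension problem.** A $(\gamma,\beta)$-bicriteria maximization algorithm returns a solution in the $\beta$-extension of the constraint whose expected value is at least $\gamma$ times the constrained optimum. We ask:

> Is there a fixed $\beta$ for which $(\frac12-\varepsilon,\beta)$ is achievable for every $\varepsilon>0$, and how small can it be?

The best published bounds are $\beta=O(1/\varepsilon)$ in general and $\beta=\frac12\ln\frac1{2\varepsilon}$ for symmetric $f$ [FK25]. The case $\beta=1$ for symmetric $f$ is the gap left by Feldman's $0.432$-approximation [Fel17].

The companion problem, *submodular cover* (SC), is to minimize $|S|$ subject to $f(S)\ge\tau$. In *fair submodular cover* (FSC), $U$ is partitioned into groups $U_c$, and we also require $p_c|S|\le|S\cap U_c|\le q_c|S|$ for each $c$. A $(\beta,\gamma)$-bicriteria cover algorithm returns $S$ with $|S|\le\beta|OPT|$ and $f(S)\ge\gamma\tau$.

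**Our contributions.**

(i) For symmetric $f$, the value $\beta=1$ suffices. We obtain the optimal ratio $\frac12-\varepsilon$ over every solvable convex set, down-closed or not (Theorem 2). The proof rests on a new inequality between the multilinear extension and the Shapley value.

(ii) For general $f$, the value $\beta=5/3$ suffices (Theorem 3) and no $\beta<3/2$ does (Theorem 4). The least integer extension for matroids is thus exactly $2$. We do not determine the least real $\beta$ within $[3/2,5/3]$.

(iii) We convert both algorithms into cover algorithms that reach $(\frac12-\varepsilon)\tau$ (Theorem 1). For SC, the size bound falls from $O(|OPT|/\varepsilon)$ to $\lceil\frac53|OPT|\rceil$. For symmetric FSC, the solution is exactly fair and has size at most $|OPT|$.

### 1.1 Related Work

Iyer and Bilmes [IB13] related bicriteria maximization to cover, and [CXZC24] extended the relation to fairness constraints. Further partition constraints are treated in [CCC26]. For non-monotone $f$, Crawford [Cra23] obtained $(\frac12-\varepsilon,O(\varepsilon^{-2}))$. Feldman and Kuhnle [FK25] gave the two bounds quoted above, and Liu and Zhang [LZ26] reached $O(1/\varepsilon)$ for knapsacks with linearly many queries. Qi [Qi22] asked the analogous question for a linear penalty in place of a constraint. The hardness results of [Qi22, FK25] build on an instance of [OV11] that stops being an obstacle at $\beta=2\ln2\approx1.386$.

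For symmetric $f$, Lee et al. [LMNS10] obtained $1/3-\varepsilon$ over the independent sets or the bases of a matroid. Feldman [Fel17] obtained $0.432$ for down-closed polytopes and for exact cardinality. The ratio $1/2$ was known in special cases, such as graph cuts with given part sizes [AS04]. For down-closed constraints, algorithms for general $f$ have since reached $4/9$ [AL26], $2\sqrt3-3$ [AD26], and an optimal constant below $0.471$ [CGLSZ26]. Theorem 2 therefore exceeds what any algorithm for general $f$ can guarantee.

We borrow several techniques.

- Bounding an unknown solution between a lower and an upper path is the idea of double greedy [BFNS15].
- Proving a comparison up to a linear term, and removing that term by online learning, follows Pedramfar and Aggarwal [PA24].
- The linear-fractional map and the ordered chains in Lemma 3 come from [AL26, AD26]. That ingredient alone, inequality (7) below, already gives $\beta=2$, although we have not seen this consequence stated.
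- Treating small coordinates separately, with greedy affine lower bounds, follows Aggarwal and Du [AD26]. They work at $\beta=1$ with a different map and different weights.
- Our hard instance is a reweighted variant of the one in [FK26].

### 1.2 Preliminaries

Let $n=|U|$ and $\varepsilon\in(0,1/2)$. Throughout, $f$ is nonnegative, submodular and given by a value oracle. We write $\Delta f(S,i)=f(S\cup\{i\})-f(S\setminus\{i\})$. Products, inequalities and the maximum $\vee$ of vectors are coordinatewise. Arithmetic and uniform sampling have unit cost.

The *multilinear extension* is $F(y)=\mathbb Ef(R(y))$, where $R(y)$ contains each $i$ independently with probability $y_i$. We use three standard facts [CCPV11].

- **(F1)** The derivative $\partial_iF(y)=\mathbb E\,\Delta f(R(y),i)$ is independent of $y_i$ and non-increasing in $y$.
- **(F2)** For $v\ge0$, the function $F$ is concave in direction $v$, and $F(y+v)-F(y)$ is non-increasing in $y$.
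- **(F3)** $F$ is convex in every direction $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$.

A nonempty compact convex set $K\subseteq[0,1]^U$ is *solvable* if linear functions can be maximized over it in polynomial time. A *fairness constraint* has the form
$$l_c\le|S\cap U_c|\le u_c\ \text{ for all }c,\qquad k'\le|S|\le k,$$
with integer bounds. When the constraint is feasible, its linear relaxation is a solvable integral polytope.

**Definition 1.** The $\beta$-extension of $K$ is the set of $y\in[0,1]^U$ with $y\le\beta x$ for some $x\in K$. For a matroid $\mathcal M$ and an integer $\beta$, the extension $\mathcal M_\beta$ consists of the unions of $\beta$ independent sets.

This carries the scaling of quotas in [CXZC24] to general constraints, in the form used by [FK25].

## 2 Conversion Algorithm for SC and FSC

The conversion of [CXZC24] guesses $|OPT|$, solves a maximization problem, and pads the result to meet the lower quotas. Padding can destroy the value of a non-monotone function. Our algorithm `convert` instead passes the lower quotas to the maximization routine.

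For SC, let $\mathcal F_\kappa$ be the sets of size at most $\kappa$. For FSC, let
$$\mathcal F_\kappa=\{S:\ |S|=\kappa,\ \lceil p_c\kappa\rceil\le|S\cap U_c|\le\lfloor q_c\kappa\rfloor\ \text{ for all }c\}.$$

> **Algorithm 1** `convert`
>
> For $\kappa=0,1,\dots,n$ with $\mathcal F_\kappa\neq\emptyset$, repeat $\lceil\frac4\varepsilon\ln\frac1\delta\rceil$ times:
> 1. Run the maximization routine for $\mathcal F_\kappa$ with accuracy $\varepsilon/2$, obtaining $S$.
> 2. If $f(S)\ge(\frac12-\varepsilon)\tau$, return $S$.

The routines are those of Corollaries 2.1 and 3.1 below. The proof of the following guarantee is in Appendix A.

**Theorem 1.** *On a feasible instance, `convert` runs in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, it returns $S$ with $f(S)\ge(\frac12-\varepsilon)\tau$ such that:*

*(a) for FSC with symmetric $f$, $|S|\le|OPT|$ and $p_c|S|\le|S\cap U_c|\le q_c|S|$ for all $c$;*

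*(b) for SC with general $f$, $|S|\le\lceil\frac53|OPT|\rceil$.*

## 3 Bicriteria Algorithms for Maximization

Both algorithms maintain a *state* $x\in K$. For each, we prove that the value of any comparator $o$ is at most twice the value of a point computed from $x$, plus an error $\langle g(x),o-x\rangle$. The vector $g(x)$ does not depend on $o$, so an online learner can make the error small on average.

Let $w_i=\max_{x\in K}x_i-\min_{x\in K}x_i$ be the width of $K$ in coordinate $i$.

> **Algorithm 2** `learn-state`
>
> **Input:** $K$, a horizon $T$, and a sampler $\hat g(x)$ with mean $g(x)$.
> 1. Start online Frank–Wolfe on $K$ in the coordinates $x_i/w_i$, ignoring those with $w_i=0$.
> 2. For $j=1,\dots,T$, receive its point $x^j$ and give it the reward vector $\hat g(x^j)$, rescaled to match.
> 3. Return $x^j$ for a uniformly random $j$.

**Lemma 1.** *Suppose that $w_i|\hat g_i|\le M$ always holds, for a known $M$. For $\eta\in(0,1)$ and a suitable $T=O(n^4/\eta^4)$, the output satisfies $\mathbb E\langle g(x),o-x\rangle\le\eta M$ for every $o\in K$.*

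All proofs for this section are in Appendix B.

### 3.1 Algorithm for Symmetric Objectives

We average the gradient along the segments that join $x$ to $\mathbf 0$ and to $\mathbf 1$:
$$a(x)=\int_0^1\nabla F(rx)\,dr,\qquad b(x)=\int_0^1\nabla F\big(rx+(1-r)\mathbf 1\big)\,dr.$$
The Shapley value of $f$ is the vector $\mathrm{Sh}=\int_0^1\nabla F(r\mathbf 1)\,dr$ [Owe72].

**Lemma 2.** *Let $g(x)=(\mathbf 1-x)a(x)+x\,b(x)$. For every submodular $f$ and all $x,o\in[0,1]^U$,*
$$F(o)+f(\emptyset)+\langle\mathrm{Sh},x\rangle\ \le\ 2F(x)+\langle g(x),o-x\rangle.$$

A symmetric function has Shapley value zero, so the state itself can serve as the solution. This is why $K$ need not be down-closed.

The argument covers every *posimodular* $f$, meaning $f(S)+f(T)\ge f(S\setminus T)+f(T\setminus S)$. This class contains the symmetric submodular functions, the monotone ones, and their sums.

**Theorem 2.** *Let $f$ be symmetric, or more generally posimodular, and let $K$ be solvable. With $O(n^5/\varepsilon^4)$ value queries and polynomial time, `learn-state` finds $x\in K$ with $\mathbb EF(x)\ge(\frac12-\varepsilon)\max_KF$.*

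**Corollary 2.1.** *For such $f$, there is a randomized polynomial-time $(\frac12-\varepsilon)$-approximation over the independent sets of a matroid, over the bases of a matroid, and under a fairness constraint. The output is always feasible.*

Lemma 2 also bounds the correlation gap of symmetric functions. If a random set $S$ has marginals $x$, then averaging over $o=\mathbf 1_S$ gives $\mathbb Ef(S)\le2F(x)$. The cut function of one edge at $x=(\frac12,\frac12)$ shows that the factor $2$ is tight.

### 3.2 Algorithm for General Objectives

For general $f$, we move the state into the $\frac53$-extension by applying to each coordinate the map
$$\varphi(t)=\min\Big\{\frac{5t}3,\ \frac{2t}{1+2t}\Big\}.$$
The branches meet at $t=1/10$, and $\frac23t\le\varphi(t)\le\frac53t$ on $[0,1]$.

Up to the linear error, a derivative in direction $x$ equals a derivative in the direction of the optimum. On small coordinates, growing the solution from $\mathbf 0$ to $\varphi(x)$ therefore collects the marginal gains of $5/3$ copies of the optimum. This is a fractional counterpart of the charging argument in [CXZC24].

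**Lemma 3.** *For every $x\in[0,1]^U$ there is a vector $g(x)$ such that*
$$f(O)\le2F(\varphi(x))+\langle g(x),\mathbf 1_O-x\rangle\qquad\text{for all }O\subseteq U.$$
*An unbiased estimate of $g(x)$, with entries at most $7\max_Sf(S)$ in absolute value, can be sampled in polynomial time with $O(n)$ queries.*

**Theorem 3.** *Let $K$ be solvable, with $\max_{x\in K}x_i=1$ for all $i$. In time $\mathrm{poly}(n,1/\varepsilon)$ one can find $x\in K$ such that $\mathbb EF(\varphi(x))\ge(\frac12-\varepsilon)f(O)$ for every $O$ with $\mathbf 1_O\in K$.*

For integral polytopes and down-closed sets, the hypothesis holds after deleting the elements that lie in no feasible set.

**Corollary 3.1.** *In polynomial time, one can find a set $S$ of expected value at least $\frac12-\varepsilon$ times the constrained optimum such that:*

*(a) for a matroid $\mathcal M$, $S\in\mathcal M_2$;*

*(b) for a cardinality bound $k$, $|S|\le\lceil5k/3\rceil$;*

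*(c) for a fairness constraint, $\lfloor2k'/3\rfloor\le|S|\le\lceil5k/3\rceil$ and $\lfloor2l_c/3\rfloor\le|S\cap U_c|\le\lceil5u_c/3\rceil$ for all $c$.*

## 4 Lower Bounds

The constant $1/2$ is optimal in Theorems 1–3. Any fixed larger ratio needs exponentially many queries even for unconstrained symmetric maximization [FMV11]. That problem is a special case of matroid and fairness constraints. It also embeds in matroid bases, by pairing each element with a dummy, and it reduces to cover, by guessing $\tau$.

The next result, proved in Appendix C, limits the extension factor.

**Theorem 4.** *For every $\beta<3/2$ there are constants $\varepsilon,\tau>0$ with the following property. For infinitely many $n$, there are an integer $k$ and a random nonnegative submodular $f=O(\tau)$ such that:*

- *some set of size $k$ always has value $\tau$;*
- *any algorithm making $q$ queries finds $S$ with $|S|\le\beta k$ and $f(S)\ge(\frac12-\varepsilon)\tau$ with probability at most $(q+1)e^{-\Omega(n)}$.*

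*Hence neither maximization nor SC can approach the ratio $1/2$ with size factor $\beta$ using polynomially many queries.*

## A Appendix for Section 2

**Proof of Theorem 1.** Consider $\kappa=|OPT|$, and let $V=\max_{S\in\mathcal F_\kappa}f(S)\ge\tau$. Each call at this $\kappa$ has $\mathbb Ef(S)\ge(\frac12-\frac\varepsilon2)V$.

In case (a), $S\in\mathcal F_\kappa$. In case (b), $|S|\le\lceil5\kappa/3\rceil\le2\kappa$, so $S$ is a union of two members of $\mathcal F_\kappa$. In both cases $f(S)\le2V$, by subadditivity. It follows that $f(S)\ge(\frac12-\varepsilon)V$ with probability at least $\varepsilon/4$.

With probability at least $1-\delta$, the algorithm therefore stops at some $\kappa\le|OPT|$. This gives both size bounds. In case (a), every member of every $\mathcal F_\kappa$ is fair. ∎

## B Appendix for Section 3

### B.1 Proof of Lemma 1

In the rescaled coordinates, $K$ has diameter at most $\sqrt n$. The reward vectors have entries $w_i\hat g_i$, and so have norm at most $\sqrt nM$. Coordinates of width zero do not contribute to $\langle\hat g,o-x\rangle$. By Lemma 6, every run satisfies
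$$\sum_{j=1}^T\langle\hat g(x^j),o-x^j\rangle\le CnMT^{3/4}.$$
Given the past, $\hat g(x^j)$ has mean $g(x^j)$. Take expectations and divide by $T=\lceil(Cn/\eta)^4\rceil$. ∎

### B.2 Proof of Lemma 2

Define $\Psi(x)=x\,a(x)+(\mathbf 1-x)b(x)$. Its weights are those of $g$, exchanged.

**Claim 1.** $\langle x,\Psi(x)\rangle\ge\langle x,\mathrm{Sh}\rangle$.

*Proof.* We use three properties of $\Psi$. First, integrating along the two segments gives
$$\langle x,a(x)\rangle=F(x)-f(\emptyset),\qquad\langle\mathbf 1-x,b(x)\rangle=f(U)-F(x).\tag{1}$$
Thus $\sum_i\Psi_i(x)=f(U)-f(\emptyset)$ does not depend on $x$.

Second, if $x\le x'$ and $x_i=x'_i$, then $\Psi_i(x)\ge\Psi_i(x')$ by (F1).

Third, for each $\theta\in[0,1]$, a change of variables gives
$$\Psi(\theta\mathbf 1)=\int_0^\theta\nabla F(r\mathbf 1)\,dr+\int_\theta^1\nabla F(r\mathbf 1)\,dr=\mathrm{Sh}.$$

Now fix $\theta$, and let $T=\{i:x_i>\theta\}$ and $x'=x\vee\theta\mathbf 1$. For $i\notin T$, compare $x'$ with $\theta\mathbf 1$ to get $\Psi_i(x')\le\mathrm{Sh}_i$. The vectors $\Psi(x')$ and $\mathrm{Sh}$ have the same coordinate sum, so $\sum_{i\in T}\Psi_i(x')\ge\sum_{i\in T}\mathrm{Sh}_i$. For $i\in T$, compare $x$ with $x'$ to get $\Psi_i(x)\ge\Psi_i(x')$. Hence
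$$\sum_{i:\,x_i>\theta}\Psi_i(x)\ge\sum_{i:\,x_i>\theta}\mathrm{Sh}_i.$$
Integrating over $\theta\in[0,1]$ proves the claim. ∎

The point $m(r)=rx+(1-r)o$ lies between $rx$ and $rx+(1-r)\mathbf 1$. Also, $o-x=o(\mathbf 1-x)-(\mathbf 1-o)x$. By (F1),
$$\begin{aligned}
F(o)-F(x)&=\int_0^1\langle\nabla F(m(r)),o-x\rangle\,dr\\
&\le\langle o(\mathbf 1-x),a(x)\rangle-\langle(\mathbf 1-o)x,b(x)\rangle\\
&=\langle x(\mathbf 1-x),a(x)-b(x)\rangle+\langle g(x),o-x\rangle.
\end{aligned}$$
Since $(\mathbf 1-x)(a-b)=a-\Psi$, equation (1) shows that the first term equals $F(x)-f(\emptyset)-\langle x,\Psi(x)\rangle$. Claim 1 completes the proof. ∎

### B.3 Proof of Theorem 2 and Corollary 2.1

A symmetric $f$ is posimodular, by submodularity applied to $S$ and $U\setminus T$. So let $f$ be posimodular. For disjoint $S,T\subseteq U\setminus\{i\}$, the definition applied to $S\cup\{i\}$ and $T\cup\{i\}$ gives
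$$\Delta f(S,i)+\Delta f(T,i)\ge0.\tag{2}$$
Take $S=R(r\mathbf 1)\setminus\{i\}$, and let $T$ be its complement in $U\setminus\{i\}$. Then $\partial_iF(r\mathbf 1)+\partial_iF((1-r)\mathbf 1)\ge0$, and so $\mathrm{Sh}\ge0$. Taking $T=\emptyset$ in (2) and using submodularity gives $|\Delta f(S,i)|\le f(\{i\})$.

Draw $r$ uniformly from $[0,1]$ and set
$$\hat g_i=(1-x_i)\,\Delta f(R(rx),i)+x_i\,\Delta f\big(R(rx+(1-r)\mathbf 1),i\big).$$
This estimate is unbiased and uses $O(n)$ queries. It satisfies $w_i|\hat g_i|\le M:=\max_jw_jf(\{j\})$.

Let $o$ maximize $F$ over $K$. We show that $M\le2F(o)$. For $i\notin S$, posimodularity gives $f(S\cup\{i\})+f(S)\ge f(\{i\})$. Let $y\in K$ be the midpoint of a minimizer and a maximizer of coordinate $i$. Both $y_i$ and $1-y_i$ are at least $w_i/2$. Conditioning on $R(y)\setminus\{i\}$ therefore gives $F(o)\ge F(y)\ge\frac{w_i}2f(\{i\})$.

Lemmas 1 and 2, with $\eta=\varepsilon$, now give
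$$2\,\mathbb EF(x)\ge F(o)-\varepsilon M\ge(1-2\varepsilon)F(o).$$
For the corollary, let $K$ be the polytope of the constraint and round $x$ by Lemma 5. ∎

### B.4 Proof of Lemma 3

Fix $x$ and write $o=\mathbf 1_O$. The notation $P\lesssim Q$ means that $P\le Q+\langle g,o-x\rangle$ for all $O$, for some vector $g$ that does not depend on $O$. Such inequalities can be chained and combined with nonnegative weights. In an affine function of $o$ whose coefficients do not depend on $O$, they let us replace $o$ by $x$. We must prove $f(O)\lesssim2F(\varphi(x))$. The accumulated vector $g$ is written out in Step 5.

Call $i$ *light* if $x_i\le1/10$ and *heavy* otherwise. Let $A$ and $B$ be the sets of light and heavy elements. We write vectors as (light part, heavy part), and put $\varphi(x)=(u,v)$. Then
$$u=\tfrac53x_A\le\tfrac16\mathbf 1,\qquad v_i=2x_i(1-v_i)\quad(i\in B).\tag{3}$$

**Step 1: reduction to $f(B)=0$.** Let $s=2\varphi(x)-x$. A light element has $s_i=\frac73x_i\le\frac7{30}$. The function $\frac{4t}{1+2t}-t$ is concave, is at most $\frac12$, and takes the values $\frac7{30}$ at $t=\frac1{10}$ and $\frac13$ at $t=1$. Hence $s\in[0,1]^U$ and $B=\{i:s_i>\frac7{30}\}$.

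Let $\ell(y)=f(\emptyset)+\langle d,y\rangle$ be the affine function of Lemma 4 for $f$ and $s$. Since $\ell(s)\ge0$,
$$\ell(o)\lesssim\ell(x)=2\ell(\varphi(x))-\ell(s)\le2\ell(\varphi(x)).$$
It remains to treat $\tilde f=f-\ell$, which is submodular and nonnegative and has $\tilde f(B)=0$. In Steps 2–4 we drop the tilde.

**Step 2: two bounds for the heavy elements.** Number the heavy elements $1,\dots,m$ so that $t_i=|2x_i-1|$ is non-increasing. Define points of $[0,1]^B$ by
$$X_i=(v_1,\dots,v_i,0,\dots,0),\qquad Y_i=(v_1,\dots,v_i,1,\dots,1).$$
For $t\in[0,1]$, let $Y(t)$ equal $v_i$ where $t_i>t$ and $1$ elsewhere. Note that $Y(t)\ge v$.

For any function $H$, the increments $H(Y_i)-H(Y_{i-1})$ with $t_i\le t$ sum to $H(v)-H(Y(t))$. We also have $2x_i(1-x_i)=\int_{t_i}^1t\,dt$ and $1+t_i=2-\int_{t_i}^1dt$. Therefore
$$\sum_i2x_i(1-x_i)\big(H(Y_i)-H(Y_{i-1})\big)=\tfrac12H(v)-\int_0^1tH(Y(t))\,dt,\tag{4}$$
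$$\sum_i(1+t_i)\big(H(Y_i)-H(Y_{i-1})\big)=H(v)+\int_0^1H(Y(t))\,dt-2H(\mathbf 1).\tag{5}$$

For $z\in[0,1]$, define functions of $Y\in[0,1]^B$ by
$$G(Y)=F(zu,Y),\qquad G^+(Y)=F(zu\vee o_A,Y),\qquad\mu=G^+-G.$$
By (F1), $\mu$ is non-increasing. Put
$$\Lambda(z)=2G(v)-\tfrac12G(\mathbf 0)-\int_0^1tG(Y(t))\,dt.$$

**Claim 2.** *Both of the following hold:*
$$G^+(o_B)\lesssim\Lambda(z)+\mu(\mathbf 0),\tag{I}$$
$$G^+(o_B)\lesssim\Lambda(z)+2\mu(v)+\int_0^1\mu(Y(t))\,dt-2\mu(\mathbf 1).\tag{II}$$

*Proof.* Let $H\in\{G,G^+\}$. Change the coordinates of $o_B$ into those of $v$, one at a time and in order. At step $i$, the function $H$ decreases by $o_i(1-v_i)-(1-o_i)v_i$ times its $i$-th partial derivative. By (F1), this derivative is at least $\partial_iH(Y_i)$ and at most $\partial_iG(X_i)$. Thus
$$H(o_B)-H(v)\le\sum_i\big[o_i(1-v_i)\,\partial_iG(X_i)-(1-o_i)v_i\,\partial_iH(Y_i)\big].\tag{6}$$

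For $H=G$, the derivatives do not depend on $O$, so we may replace $o_i$ by $x_i$. By (3), the $i$-th summand becomes
$$\tfrac12\big(G(X_i)-G(X_{i-1})\big)+2x_i(1-x_i)\big(G(Y_i)-G(Y_{i-1})\big).$$
By (4), these summands add up to $\Lambda(z)-G(v)$. Hence
$$G(o_B)\lesssim\Lambda(z).\tag{7}$$
Adding $\mu(o_B)\le\mu(\mathbf 0)$ gives (I).

For $H=G^+$, the right side of (6) has the additional term $-\sum_i(1-o_i)v_i\,\partial_i\mu(Y_i)$. Since $\partial_i\mu\le0$, this term is at most
$$-\sum_iv_i\,\partial_i\mu(Y_i)=\sum_i2x_i\big(\mu(Y_i)-\mu(Y_{i-1})\big).$$
The increments are nonnegative and $2x_i\le1+t_i$. Applying (5) and $G^+(v)=G(v)+\mu(v)$ gives (II). ∎

**Step 3: the light elements.** For $z\in[0,6]$, define
$$h_Y(z)=F(zu,Y),\qquad D(z)=F(zu,\mathbf 1),\qquad D^+(z)=F(zu\vee o_A,\mathbf 1).$$
By (3) and (F2), these are nonnegative concave polynomials on $[0,6]$. By (F1), $h'_Y(z)$ is non-increasing in $Y$. Since $D(0)=f(B)=0$, it follows that $h_Y\ge D$. Concavity and nonnegativity at $z=6$ also give
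$$D^+(0)\le\tfrac65D^+(1),\qquad D(z)\le\tfrac{6-z}5D(1)\quad(0\le z\le1).\tag{8}$$

**Claim 3.** *For $z\in[0,1]$ and any $Y$ that does not depend on $O$:*

*(a) $G^+(o_B)\ge f(O)+D^+(z)-D^+(0)$;*

*(b) $\mu(Y)\lesssim\frac35h_Y'(z)+\frac z{50}D(z)$;*

*(c) $\frac9{10}D(1)\lesssim D^+(1)$.*

*Proof.* Part (a) is (F2) for the direction $(zu(\mathbf 1-o_A),\mathbf 0)$ and the points $(o_A,o_B)\le(o_A,\mathbf 1)$.

For (b), let $\nabla_A$ denote the gradient in the light coordinates. By concavity and $x_A=\frac35u$,
$$\begin{aligned}
\mu(Y)&\le\langle\nabla_AF(zu,Y),(\mathbf 1-zu)o_A\rangle\\
&\lesssim\langle\nabla_AF(zu,Y),(\mathbf 1-zu)x_A\rangle=\tfrac35h_Y'(z)-\tfrac35z\langle\nabla_AF(zu,Y),u^2\rangle.
\end{aligned}$$
By (3), $zu+30u^2\le\mathbf 1$. Hence (F2) and (F1) give
$$0\le F(zu+30u^2,\mathbf 1)\le D(z)+30\langle\nabla_AF(zu,Y),u^2\rangle,$$
which proves (b).

For (c), the function $Q(S)=F(u\vee\mathbf 1_S,\mathbf 1)$ on subsets of $A$ is nonnegative and submodular. Let $\ell'(y)=Q(\emptyset)+\langle d',y\rangle$ be given by Lemma 4 for $Q$ and $x_A$. The level sets of $x_A$ are empty for $\theta\ge\frac1{10}$, so
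$$\tfrac9{10}D(1)=\tfrac9{10}Q(\emptyset)\le\ell'(x_A)\lesssim\ell'(o_A)\le D^+(1).\qquad∎$$

**Step 4: combining the bounds.** Integrate (I) and (II) over $z$, with the respective nonnegative weights
$$\lambda_1(z)=2z-\tfrac43z^2,\qquad\lambda_2(z)=\tfrac43z^2.$$
All integrals in this step are over $[0,1]$. The weights sum to $2z$, which has total mass $1$.

Put $\omega=\lambda_1+3\lambda_2=2z+\frac83z^2$ and $\sigma(Y)=\int z^2h_Y'(z)\,dz$. Using Claim 3(a,b) and $\mu(\mathbf 1)=D^+(z)-D(z)$, we obtain
$$f(O)+\int\omega D^+dz-D^+(0)\ \lesssim\ I_1+I_2+I_3+I_4,\tag{9}$$
where
$$\begin{aligned}
I_1&=\int4z\,h_v\,dz+\tfrac85\sigma(v),&
I_2&=\int\big(\tfrac35\lambda_1h_{\mathbf 0}'-z\,h_{\mathbf 0}\big)dz,\\
I_3&=\int\Big(\tfrac45\sigma(Y(t))-t\int2z\,h_{Y(t)}\,dz\Big)dt,&
I_4&=\int\big(\tfrac83z^2+\tfrac{z\omega}{50}\big)D\,dz.
\end{aligned}$$

*The left side.* By concavity, $D^+(z)\ge(1-z)D^+(0)+zD^+(1)$. Also, $\int(1-z)\omega\,dz=\frac59$ and $\int z\omega\,dz=\frac43$. Together with (8), this gives
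$$\int\omega D^+dz-D^+(0)\ge\tfrac43D^+(1)-\tfrac49D^+(0)\ge\tfrac45D^+(1).$$
By Claim 3(c), inequality (9) implies
$$f(O)+0.72\,D(1)\lesssim I_1+I_2+I_3+I_4.\tag{10}$$

*The right side.* Integration by parts gives two facts. First,
$$\int2z\,h_Y\,dz=h_Y(1)-\sigma(Y)=h_Y(0)+\int(1-z^2)h_Y'\,dz.\tag{11}$$
Second, let $\pi$ be a polynomial that is nonnegative on $[0,1]$, with $\pi(0)=\pi(1)=0$. Then
$$\int\pi'h_Y'\,dz=-\int\pi h_Y''\,dz\ge0.\tag{12}$$

By (11), $I_1=2F(\varphi(x))-\frac25\sigma(v)$.

By (11), $h_{\mathbf 0}(0)\ge0$, and (12) with $\pi=z(1-z)(5-z)/10$,
$$I_2\le-\int\big(\tfrac12-\tfrac65z+\tfrac3{10}z^2\big)h_{\mathbf 0}'\,dz\le0.$$

By (11), $h_Y(0)\ge0$, and (12) with $\pi=z-z^3$, we have $\int2z\,h_Y\,dz\ge2\sigma(Y)$. We also have $\int2z\,h_Y\,dz\ge\int2zD\,dz$. Average these two bounds with weights $\frac25$ and $\frac35$, and then use $\sigma(Y(t))\le\sigma(v)$:
$$I_3\le\int\tfrac45(1-t)\,\sigma(Y(t))\,dt-\tfrac35\int zD\,dz\le\tfrac25\sigma(v)-\tfrac35\int zD\,dz.$$

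The terms in $\sigma(v)$ cancel. The remaining coefficient of $D(z)$ is
$$\tfrac83z^2+\tfrac{z\omega}{50}-\tfrac35z\ \le\ \tfrac{69}{25}z^2-\tfrac35z\ \le\ \tfrac{39}{25}z^2+\tfrac35z^3,$$
where we used $\omega\le\frac{14}3z$ and then $z\ge2z^2-z^3$. By $D\ge0$ and (8),
$$I_1+I_2+I_3+I_4\le2F(\varphi(x))+D(1)\int\big(\tfrac{39}{25}z^2+\tfrac35z^3\big)\tfrac{6-z}5\,dz.$$
The last integral equals $0.702$, which is less than $0.72$. Inequality (10) therefore gives $f(O)\lesssim2F(\varphi(x))$.

**Step 5: the vector $g$.** We restore the tilde and collect the linear terms. For heavy $i$,
$$g_i=d_i+\int_0^12z\big[(1-v_i)\,\partial_i\tilde F(zu,X_i)+v_i\,\partial_i\tilde F(zu,Y_i)\big]dz.$$
For light $i$,
$$g_i=d_i-\tfrac45d_i'+\int_0^1(1-zu_i)\Big[\lambda_1\partial_i\tilde F(zu,\mathbf 0)+2\lambda_2\partial_i\tilde F(zu,v)+\lambda_2\int_0^1\partial_i\tilde F(zu,Y(t))\,dt\Big]dz.$$
Here $d_i'=(1-u_i)\,\partial_i\tilde F(u\vee\mathbf 1_{S_i},\mathbf 1)$, where $S_i$ is the set of light elements preceding $i$ in the order of Claim 3(c).

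Thus $g_i-d_i$ is a combination of derivatives of $\tilde F$ at known points, with total absolute weight at most $\frac{17}9+\frac45<3$. Sample one term in proportion to its absolute weight, and estimate it by (F1). Each $d_i$ is a marginal of $f$, and each marginal of $\tilde f$ has absolute value at most $2\max_Sf(S)$. The estimate of $g_i$ therefore uses $O(1)$ queries and has absolute value at most $7\max_Sf(S)$. ∎

### B.5 Proof of Theorem 3 and Corollary 3.1

Let $i$ maximize $f(\{i\})$, and put $M_0=\max\{f(\emptyset),f(\{i\})\}$. By subadditivity, $f\le nM_0$. Apply Lemmas 1 and 3 with $M=7nM_0$ and $\eta=\varepsilon/(16n)$. This yields $x\in K$ with
$$\mathbb EF(\varphi(x))\ge\tfrac12f(O)-\tfrac7{32}\varepsilon M_0.$$

To absorb the additive error, find $x^0\in K$ with $x^0_i=1$, and let $y=\varphi(x^0)$. Then $y_i=\frac23$ and $\frac32y\le\mathbf 1$. By (F2) and nonnegativity,
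$$F(y)\ge\tfrac13f(\emptyset),\qquad F(y)\ge\tfrac23F(y\vee\mathbf 1_{\{i\}})\ge\tfrac29f(\{i\}).$$
Return $x^0$ with probability $\varepsilon$, and $x$ otherwise. Since $\frac29>\frac7{32}$, the expected value is at least $\frac{1-\varepsilon}2f(O)$. This proves the theorem.

Parts (b) and (c) of the corollary follow from $\frac23x\le\varphi(x)\le\frac53x$ and Lemma 5.

For (a), let $\rho$ be the rank function of $\mathcal M$. By the matroid union theorem [Sch03, Chapter 42], $\mathcal M_2$ is a matroid with a polynomial-time independence test and with rank function
$$S\mapsto\min_{T\subseteq S}\big(|S\setminus T|+2\rho(T)\big).$$
The vector $\varphi(x)$ is at most $\mathbf 1$ and at most $2x$, so it obeys all these rank bounds. Lemma 5 rounds it to a member of $\mathcal M_2$. ∎

## C Appendix for Section 4

**Proof of Theorem 4.** We may assume that $\gamma=\frac32-\beta\in(0,\frac12]$. Put
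$$w=2-\gamma,\qquad W=4/\gamma,\qquad m=\lceil32/\gamma\rceil,\qquad V=1+w+W.$$
On the variables $a_1,\dots,a_m,b_1,\dots,b_m,c_1,c_2$, consider
$$J=\sum_ja_j(1-b_j)+\frac wm\sum_jb_j(1-c_1c_2)+W(c_1+c_2-2c_1c_2).$$
On the cube, this polynomial is multilinear and nonnegative, and its second derivatives are nonpositive. It is invariant under permuting the indices $j$ and under swapping $c_1$ with $c_2$. The indicator $y^*$ of $\{a_1,b_2,\dots,b_m,c_1\}$ satisfies $J(y^*)=V-\frac wm\ge V-\frac\gamma{16}$.

Consider a symmetrized point $a_j=a$, $b_j=b$, $c_1=c_2=\frac12+\zeta$, with $ma\le\beta+\frac\gamma4$. There $J$ is affine in $b$. At $b=0$,
$$J\le\beta+\tfrac\gamma4+\tfrac W2=\tfrac V2-\tfrac\gamma4.$$
At $b=1$,
$$J\le\tfrac{3w}4+\tfrac W2-w\zeta-2W\zeta^2\le\tfrac{3w}4+\tfrac W2+\tfrac{w^2}{8W}\le\tfrac V2-\tfrac\gamma8.$$

Let $\hat J$ and $\delta$ be given by Lemma 7 with error $\gamma/32$. Set $\tau=\hat J(y^*)\ge V-\frac{3\gamma}{32}$. At all the symmetrized points above,
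$$\hat J\le\tfrac V2-\tfrac{3\gamma}{32}\le\tfrac\tau2-\tfrac{3\gamma}{64}.\tag{13}$$

The ground set consists of three public classes, of sizes $m^3N$, $mN$ and $2N$. Partition them uniformly at random into equal blocks, indexed by the $a_j$, the $b_j$ and the $c_j$ respectively. Let $\xi(S)$ list the fraction of each block that lies in $S$, and put $f(S)=\hat J(\xi(S))$.

This function is nonnegative, and it is submodular because $\nabla\hat J$ is non-increasing. The blocks selected by $y^*$ form a set of size $k=(m^2+m)N$ and value $\tau$.

The symmetrization $\bar\xi(S)$ does not depend on the hidden partition. If $|S|\le\beta k$, it has $ma\le\beta(1+\frac1m)\le\beta+\frac\gamma4$, so (13) applies to it. For each fixed $S$, Hoeffding's inequality for sampling without replacement gives $\|\xi(S)-\bar\xi(S)\|^2\le\delta$ except with probability $e^{-\Omega(N)}$. When this bound holds, $f(S)=\hat J(\bar\xi(S))$.

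Fix the algorithm's random bits, and simulate at most $q$ queries with the answers $\hat J(\bar\xi(S))$. The simulated queries and output are independent of the partition. Except with probability $(q+1)e^{-\Omega(N)}$, the real run therefore coincides with the simulation and its output satisfies $f(S)=\hat J(\bar\xi(S))$. Since $n=\Theta(N)$, the theorem follows from (13) for any positive $\varepsilon<\frac{3\gamma}{64\tau}$. ∎

## D Technical Lemmas

**Lemma 4** (Edmonds' greedy bound). *Let $Q$ be submodular, and let $s$ be a vector with entries in $[0,1]$. Order the elements by non-increasing $s_i$, and let $d_i$ be the marginal value of $i$ with respect to its predecessors. Put $\ell(y)=Q(\emptyset)+\langle d,y\rangle$. Then $\ell(\mathbf 1_S)\le Q(S)$ for all $S$, with equality on each level set $\{i:s_i>\theta\}$. Moreover, $\ell(s)=\int_0^1Q(\{i:s_i>\theta\})\,d\theta$.*

*Proof.* Insert the elements of $S$ in order. By submodularity, element $i$ gains at least $d_i$, and it gains exactly $d_i$ if $S$ is a prefix. Integrating the equality over $\theta$ gives the last statement. ∎

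**Lemma 5** (pipage rounding [AS04, CCPV11, Von13]). *A point $y\in[0,1]^U$ can be rounded in polynomial time to a set $S$ with $\mathbb Ef(S)\ge F(y)$, in either of the following ways.*

*(a) If $y$ lies in the independence polytope or the base polytope of a matroid, then $S$ is independent or a base, respectively.*

*(b) Each of $|S|$ and $|S\cap U_c|$ is the floor or the ceiling of the corresponding coordinate sum of $y$.*

*Proof.* Part (a) for non-monotone $f$ is in [Von13]. For (b), take two fractional coordinates $i,j$ in one group. Make a mean-zero random move along $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ that makes one of them integral. Once each group has at most one fractional coordinate, do the same across groups. Round the last fractional coordinate independently. By (F3) and multilinearity, no step decreases $\mathbb EF$. ∎

**Lemma 6** (online Frank–Wolfe; [HK12], [Haz16, Chapter 7]). *Let a compact convex set have diameter at most $L_1$, and let reward vectors have norm at most $L_2$. There is a deterministic online algorithm, making one linear optimization per round, whose points satisfy $\sum_{j\le T}\langle g^j,o-x^j\rangle\le CL_1L_2T^{3/4}$ for every reward sequence and every $o$ in the set. Here $C$ is an absolute constant.*

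**Lemma 7** ([Von13, Section 3]). *Let $J$ be the multilinear extension of a nonnegative submodular function that is invariant under a permutation group. Let $\bar y$ be the average of $y$ over the group. For every $\eta>0$ there are $\delta>0$ and a nonnegative differentiable $\hat J$ with non-increasing gradient such that $|\hat J-J|\le\eta$ everywhere, and $\hat J(y)=\hat J(\bar y)$ whenever $\|y-\bar y\|^2\le\delta$.*

## E Limitations

Our answer to the extension problem is exact for symmetric objectives and for integer extensions of matroids. For general objectives and real $\beta$, the gap between $3/2$ and $5/3$ remains open. For general objectives, Corollary 3.1(c) also relaxes the lower quotas, so it does not give exact fairness. The algorithms are randomized, their polynomial running times have not been optimized, and we report no experiments.
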